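\documentclass[10pt,conference]{IEEEtran}
\usepackage{amssymb,amsmath}

\def\calP{{\cal P}}
\def\bx{\mathbf{x}}
\def\bX{\mathbf{X}}
\def\by{\mathbf{y}}
\def\bw{\mathbf{w}}
\def\bE{\mathbf{E}}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newenvironment{pf}{\par\noindent{\itshape Proof: }}{\hspace*{\fill}$\blacksquare$\par\medskip}

\begin{document}

\title{Existence of Markov Lemmas for Countable Alphabets: A Half-Exponential Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Markov lemma for unified typicality was proved under a uniform moment bound on the channel. We ask whether any notion of typicality on countable alphabets can do without such a bound. We require only that the typical sets be determined by the distribution and a tolerance, be nested in the tolerance, and obey the asymptotic equipartition property. On the distributions of finite entropy, or even those whose self-information has all moments, no such notion has a Markov lemma. For the class defined by a $\phi$-moment of the self-information, with $\phi$ between linear and exponential, we determine exactly how many times in succession a Markov lemma can be applied. The threshold for one application is half-exponential: it is impossible if $\log\phi(\phi(t))/t$ is bounded as $t\to\infty$, and possible if this ratio tends to infinity. We also find all the classes in this scale on which one notion serves as both hypothesis and conclusion. Finally, a fixed source of finite varentropy has typical sets that work for every channel keeping the varentropy finite if and only if its $m$th largest probability is $o(m^{-2})$.
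\end{abstract}

\section{Introduction}
The Markov lemma of Berger \cite{Berger} says that a typical sequence and its image under a memoryless channel are jointly typical with high probability. On finite alphabets, strong typicality has this property together with the asymptotic equipartition property (AEP), and the typical sets of a source are defined without reference to the channels that will later act on it.

For countable alphabets, Ho and Yeung \cite{HY} introduced unified typicality, which has the AEP whenever the entropy is finite. Ho \cite{Ho} proved a Markov lemma for it under the additional assumption
\begin{equation}
\sup_y \sum_x p(x|y)\big(\log p(x|y)\big)^2<\infty, \label{eq:Ho}
\end{equation}
and offered this as evidence that unified typicality is a correct extension of strong typicality. The lemma has since been applied to common randomness \cite{Labidi}, and sufficient conditions for a generalized Markov lemma on countable alphabets were given in \cite{PRH}.

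Other extensions give up a different feature of the finite theory. Those of Mitran \cite{Mitran} and Raginsky \cite{Raginsky} use bounded test functions. Mitran obtains a Markov lemma, but for a source with infinite support his typical sets are infinite for large block lengths. Jeon \cite{Jeon} allows any finite list of integrable test functions. He obtains both the cardinality bounds and a conditional typicality lemma for all channels \cite[Theorems III.2 and III.8]{Jeon}, but the test functions for the input are chosen after the channel is known.

Each of these works studies a particular definition. To our knowledge, it has not been asked whether \emph{some} definition keeps all three features: the AEP, a Markov lemma with no separate condition on the channel, and typical sets that do not depend on the channel. We show that none does so on the class of all distributions of finite entropy. We then find the exact amount of integrability that is needed, among classes defined by a moment of the self-information. Polynomial moments never suffice. One application of the lemma becomes possible just beyond a compositional square root of the exponential, and $k$ successive applications just beyond its iterate of order $k/(k+1)$. With a stretched exponential moment, one explicit definition has all three features. For moments of order $r\ge1$, we also identify the individual sources at which the obstruction occurs.

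Section~\ref{se:def} gives the definitions. The results are stated in Sections~\ref{se:class} and~\ref{se:source}, the supporting lemmas are in Section~\ref{se:lemmas}, and the theorems are proved in Sections~\ref{se:proof1} and~\ref{se:proof2}. Logarithms are to base $2$.

\section{Typicality and Moment Classes}\label{se:def}
All alphabets are countable, and letters of probability zero are discarded. For a distribution $P=\{p(x)\}$, let $\imath(x)=-\log p(x)$ be the self-information. We write $\imath(y)$ and $\imath(xy)$ for that of $P_Y$ and $P_{XY}$. The empirical distribution of the sequence under discussion is $Q=\{q(x)\}$. Let $\calP$ be a class of distributions of finite entropy that is closed under taking marginals.

\medskip
\begin{definition}\label{df:typ}
A \emph{typicality} $T$ on $\calP$ assigns to each $P\in\calP$, $n\ge1$ and $\eta\in(0,1)$ a set $T^n_\eta(P)$ of sequences of length $n$ such that, for all $P$ and $\eta$,
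\begin{itemize}
\item[T1)] $T^n_{\eta'}(P)\subset T^n_\eta(P)$ whenever $\eta'\le\eta$;
\item[T2)] $P^n(T^n_\eta(P))\to1$ as $n\to\infty$;
\item[T3)] $|T^n_\eta(P)|\le 2^{n(H(P)+\eta)}$ for all large $n$.
\end{itemize}
\end{definition}
\medskip

The sets need not be permutation invariant or vary regularly with $P$. An example is unified typicality $U$ \cite{HY}. The set $U^n_\eta(P)$ is defined by $D(Q\|P)+|H(Q)-H(P)|\le\eta$, where for a joint distribution the absolute entropy differences of all the marginals are added to the left side.

\medskip
\begin{definition}\label{df:markov}
A pair $(T,T')$ of typicalities \emph{satisfies the Markov lemma at} $P_{XY}$ if for every $\gamma\in(0,1)$ there are $\eta$ and $n_0$ such that
\begin{equation}
\Pr\big\{(\bX,\by)\in T'^{\,n}_\gamma(P_{XY})\big\}\ge1-\gamma \label{eq:markov}
\end{equation}
whenever $n\ge n_0$, $\by\in T^n_\eta(P_Y)$ and $\bX\sim\prod_i p(x_i|y_i)$. We write $T\to T'$ if this holds at every $P_{XY}\in\calP$.
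\end{definition}
\medskip

Both $\eta$ and $n_0$ may depend on the channel. The statement in \cite{Ho} for a Markov chain $X-Y-Z$ is obtained by putting $(Y,Z)$ in place of $Y$. Conversely, \eqref{eq:markov} is the case of constant $Z$. So nothing is lost by working with two variables.

A \emph{gauge} is a continuous, strictly increasing function $\phi$ on $[0,\infty)$ with $t\le\phi(t)\le2^t$. Define
\[
\calP_\phi=\big\{P:\ \bE\,\phi(\lambda\imath(X))<\infty\mbox{ for some }\lambda\in(0,1]\big\}.
\]
This class is closed under taking marginals because $\imath(y)\le\imath(xy)$. It depends only on the values of $\phi$ at large $t$, and in examples we specify only these. For $\phi(t)=t^r$ we write $\calP_r$. Thus $\calP_1$ and $\calP_2$ are the classes of finite entropy and of finite varentropy (variance of the self-information).

For $c\ge1$ and $t\ge0$, let
\begin{equation}
F_c(t)=c\,\phi^{-1}(2^t),
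\end{equation}
and let $F_c^l$ be its $l$-fold composition, with $F_c^0(t)=t$. Since $F_c(t)\ge ct$, the quantity $F_c^l(t)$ is nondecreasing in $l$, $c$ and $t$.

Our positive results use a weighted variational distance, of the kind familiar from Markov chain theory \cite{MT}. A \emph{weight} is a nondecreasing function $g$ on $[0,\infty)$ with $g(t)\ge1+t$. Put
\[
V_g(Q,P)=\sum_x|q(x)-p(x)|\,g(\imath(x)).
\]

\begin{definition}\label{df:S}
For $l\ge0$ and $c\ge2$, let $g_{l,c}(t)=1+F_c^l(ct)$. The set $S^n_{l,\eta}(P)$ consists of the sequences of length $n$ with
\[
V_g(Q,P)\le\eta\quad\mbox{for } g=g_{l,2/\eta}.
\]
Also, $S^n_{\infty,\eta}(P)=S^n_{\lceil1/\eta\rceil,\eta}(P)$.
\end{definition}

\section{Main Results}
\subsection{Existence of a Markov Lemma}\label{se:class}
The first theorem allows a different typicality at each application of the lemma. The second concerns a single typicality, as in the finite theory. Both are proved in Section~\ref{se:proof1}.

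\medskip
\begin{theorem}\label{th:depth}
Let $\phi$ be a gauge and $k\ge1$. There exist typicalities $T_0\to T_1\to\cdots\to T_k$ on $\calP_\phi$ if and only if
\begin{equation}
F_c^{k+1}(t)=O(2^t)\mbox{ as }t\to\infty,\mbox{ for every }c\ge2. \tag{$C_k$}
\end{equation}
When $(C_k)$ holds, $S_k\to\cdots\to S_1\to U$ is such a chain.
\end{theorem}

\medskip
\begin{theorem}\label{th:single}
Let $\phi$ be a gauge. There exists a typicality $T$ on $\calP_\phi$ with $T\to T$ if and only if
\begin{equation}
F_2^k(t)=O(2^t)\mbox{ as }t\to\infty,\mbox{ for every }k\ge1. \label{eq:all}
\end{equation}
When \eqref{eq:all} holds, one may take $T=S_\infty$.
\end{theorem}

\medskip\noindent\textbf{Remarks:}
\begin{itemize}
\item[i)] Informally, a channel can split a letter of self-information $t$ into letters of self-information about $F_c(t)$ while keeping the $\phi$-moment finite. A sample of length $n$ may already contain a letter of self-information about $F_c(\log n)$. After $k$ channels this becomes $F_c^{k+1}(\log n)$, whereas T3 tolerates only $O(n)$.
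\item[ii)] The converse parts use T3 only in the weak form $|T^n_\eta(P)|=2^{O(n)}$.
\item[iii)] By Lemma~\ref{lm:basic} below, the sets of Definition~\ref{df:S} are consistent under taking marginals. They also lie inside any prescribed unified typical set once $\eta$ is small.
\end{itemize}
\medskip

To make the conditions concrete, recall the fractional iterates of the exponential (see, e.g., \cite{Szekeres}). Let $A$ be any increasing homeomorphism of $[0,\infty)$ with $A(2^t)=A(t)+1$; for instance, extend $A(t)=t$ from $[0,1]$. For $0\le\theta\le1$, the function $\exp_\theta(t)=A^{-1}(A(t)+\theta)$ is a gauge, and $\exp_{1/2}(\exp_{1/2}(t))=2^t$.

\medskip
\begin{corollary}\label{co:examples}
Let $\phi$ be a gauge.
\begin{itemize}
\item[a)] If $\log\phi(\phi(t))=O(t)$, then no typicalities on $\calP_\phi$ satisfy $T\to T'$. The same conclusion holds on every $\calP_r$, $r\ge1$, and on $\bigcap_r\calP_r$.
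\item[b)] If $\log\phi(\phi(t))/t\to\infty$, then $S_1\to U$ on $\calP_\phi$.
\item[c)] If $\phi=\exp_\theta$, then a chain $T_0\to\cdots\to T_k$ exists on $\calP_\phi$ if and only if $\theta>k/(k+1)$.
\item[d)] On the class of distributions with $\bE\,2^{\imath(X)^\beta}<\infty$ for some $\beta>0$, the condition
\begin{equation}
\sum_x|q(x)-p(x)|\,(1+\imath(x))^{1/\eta}\le\eta \label{eq:explicit}
\end{equation}
defines a typicality $T$ with $T\to T$.
\end{itemize}
\end{corollary}
\medskip
\begin{pf}
The substitution $t=\log\phi(u)$ gives $F_c(t)=cu$. Hence $(C_1)$ is equivalent to
\begin{equation}
\phi^{-1}(2^{cu})=O(\phi(u))\quad\mbox{for every }c\ge2. \label{eq:C1}
\end{equation}
Under the hypothesis of b), $2^{cu}\le\phi(\phi(u))$ for large $u$, so \eqref{eq:C1} holds.

Under the hypothesis of a), there is $c\ge2$ with $\phi(2u)\le\phi^{-1}(2^{cu})$ for large $u$. If \eqref{eq:C1} held, then $\phi(2u)=O(\phi(u))$, so $\phi$ would be polynomially bounded. The left side of \eqref{eq:C1} would then grow exponentially, which is a contradiction. For the last assertion of a), take $\phi(t)=2^{(\log t)^2}$. Then $\calP_\phi\subset\bigcap_r\calP_r$, and the relation $T\to T'$ passes from a class to its subclasses.

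For c), we first note that $A$ is uniformly continuous on $[2,\infty)$. Indeed, taking logarithms of two points of $[4,\infty)$ brings them closer and preserves the difference of their $A$-values, and this can be repeated until the smaller point lies in $[2,4)$. Therefore
\[
A(ct)-A(t)=A(\log\log ct)-A(\log\log t)\to0
\]
for every $c>0$. Since $F_1=\exp_{1-\theta}$, it follows that
\[
A(F_c^{k+1}(t))=A(t)+(k+1)(1-\theta)+o(1).
\]
If $\theta>k/(k+1)$, this is eventually below $A(2^t)$, so $(C_k)$ holds.

As $F_c$ decreases with $\theta$, it remains to show that $(C_k)$ fails at $\theta=k/(k+1)$. Here $F_1^{k+1}(t)=2^t$. If $(C_k)$ held, then for some $C>0$ and all large $t$,
\[
F_1^k(2F_1(t))\le F_2^{k+1}(t)\le2^{t+C}=F_1^k(F_1(t+C)).
\]
Thus $F_1(t+C)\ge2F_1(t)$, so $F_1(t)\ge2^{\epsilon t}$ for some $\epsilon>0$ and all large $t$. This gives $A(F_1(t))\ge A(t)+1-o(1)$, whereas $A(F_1(t))=A(t)+1/(k+1)$.

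For d), a given $P_{XY}$ in the class lies in $\calP_\phi$ with $\phi(t)=2^{t^\beta}$ for some $\beta\in(0,1)$. Then $F_c(t)=ct^{1/\beta}$ for large $t$, so \eqref{eq:all} holds. Moreover, $g_{l,c}(t)$ lies between two positive constant multiples of $(1+t)^{\beta^{-l}}$. Hence each set \eqref{eq:explicit} contains $S^n_{\infty,\eta'}$ for some $\eta'$ independent of $n$, and the same is true with the two families interchanged. So T2 and the Markov lemma carry over from $S_\infty$. Property T1 is clear, and T3 follows from Lemma~\ref{lm:basic}b).
\end{pf}

\subsection{A Fixed Source}\label{se:source}
Corollary~\ref{co:examples}a) leaves open whether only artificial sources are at fault. The next theorem, proved in Section~\ref{se:proof2}, identifies these sources. For a function $f$ of $y$, let $\|f\|_s$ be its norm in $L^s(P_Y)$.

\medskip
\begin{theorem}\label{th:source}
Let $1\le r<\infty$ and $1/r+1/s=1$. Let $P_Y\in\calP_r$ have masses $p_1\ge p_2\ge\cdots$. The following are equivalent.
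\begin{itemize}
\item[a)] Some pair $(T,T')$ of typicalities on $\calP_r$ satisfies the Markov lemma at every $P_{XY}\in\calP_r$ with marginal $P_Y$.
\item[b)] Either $P_Y$ has finite support, or $r>1$ and $p_m=o(m^{-s})$.
\end{itemize}
When b) holds, one may take $T'=U$ and
\begin{equation}
T^n_\eta(P_Y)=\big\{\by\in U^n_\eta(P_Y):\ \|q/p-1\|_s\le\eta\big\}. \label{eq:chi}
\end{equation}
\end{theorem}

\medskip\noindent\textbf{Remarks:}
\begin{itemize}
\item[i)] For $r=2$, the admissible channels are those obtained by replacing the supremum in \eqref{eq:Ho} with the mean under $P_Y$, and $\|q/p-1\|_2^2$ is Pearson's $\chi^2$ divergence. A Zipf source $p_m\propto m^{-\alpha}$, $\alpha>1$, has typical sets that serve all these channels exactly when $\alpha>2$.
\item[ii)] For $r=1$, every source with infinite support fails, including geometric and Poisson sources. The norm condition in \eqref{eq:chi} is then the robust typicality of \cite{OR}.
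\end{itemize}

\subsection{Some Lemmas}\label{se:lemmas}
We begin with the elementary properties of $V_g$. The use of lower semicontinuity in part c) follows \cite{Ho}.

\medskip
\begin{lemma}\label{lm:basic}
Let $g$ be a weight, and let $P$ and $P_{XY}$ have finite entropy.
\begin{itemize}
\item[a)] $V_g(Q_Y,P_Y)\le V_g(Q_{XY},P_{XY})$.
\item[b)] At most $2^{n(H(P)+\eta)}$ sequences of length $n$ satisfy $V_g(Q,P)\le\eta$.
\item[c)] For every $\gamma$ there is $\eta$, depending only on $P$ and $\gamma$, such that all these sequences lie in $U^n_\gamma(P)$.
\end{itemize}
\end{lemma}
\medskip
\begin{pf}
Part a) follows from the triangle inequality and $\imath(y)\le\imath(xy)$. If $\bx$ satisfies $V_g(Q,P)\le\eta$, then
\begin{align*}
-\tfrac1n\log P^n(\bx)-H(P)&=D(Q\|P)+H(Q)-H(P)\\
&=\sum_x(q(x)-p(x))\,\imath(x)\le\eta,
\end{align*}
which gives b). By Fatou's lemma, entropy is lower semicontinuous in variational distance. So for any $\epsilon>0$ we have $H(Q)-H(P)\ge-\epsilon$ once $\eta$ is small. The display then gives $D(Q\|P)\le\eta+\epsilon$ and $|H(Q)-H(P)|\le\max\{\eta,\epsilon\}$. By a), the same argument applies to every marginal. This proves c).
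\end{pf}

The next lemma controls the effect of a channel. As in \cite{Jeon}, a test function on pairs is replaced by its conditional mean given the input.

\medskip
\begin{lemma}\label{lm:channel}
Let $g$ be a weight with $\bE\,g(\imath(XY))<\infty$, and let $h(y)=\sum_xp(x|y)\,g(\imath(xy))$. There is a sequence $\delta_n\to0$ such that for every $\by$ of length $n$ and $\bX\sim\prod_ip(x_i|y_i)$,
\begin{equation}
\bE\,V_g(Q_{XY},P_{XY})\le\delta_n+3\sum_y|q(y)-p(y)|\,h(y). \label{eq:channel}
\end{equation}
In particular, if $\bE\,g(\imath(X))<\infty$ under $P$, then $V_g(Q,P)\to0$ in probability for i.i.d.\ samples from $P$.
\end{lemma}
\medskip
\begin{pf}
The variable $q(xy)$ is nonnegative, has mean $\bar q=q(y)p(x|y)$, and has variance at most $1/n$. Hence
\begin{align*}
\bE|q(xy)-p(xy)|&\le\min\{2\bar q,n^{-1/2}\}+|\bar q-p(xy)|\\
&\le\min\{2p(xy),n^{-1/2}\}+3|\bar q-p(xy)|,
\end{align*}
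where $|\bar q-p(xy)|=|q(y)-p(y)|\,p(x|y)$. Multiplying by $g(\imath(xy))$ and summing gives \eqref{eq:channel} with
\[
\delta_n=\sum_{xy}\min\{2p(xy),n^{-1/2}\}\,g(\imath(xy)).
\]
This tends to zero by dominated convergence. The last assertion is the case of constant $Y$.
\end{pf}

We now show that passing to the conditional mean raises the index of the weights $g_{l,c}$ by at most one, for every channel that stays in $\calP_\phi$.

\medskip
\begin{lemma}\label{lm:weights}
Assume $(C_k)$ for some $k\ge1$. Let $c\ge2$, $\lambda\in(0,1]$ and $M=\bE\,\phi(\lambda\imath(XY))<\infty$. Then $\bE\,g_{k,c}(\imath(XY))<\infty$, and there is a finite $L$ such that for all $y$,
\begin{equation}
\sum_xp(x|y)\,g_{k-1,c}(\imath(xy))\le L\,g_{k,c/\lambda}(\imath(y)). \label{eq:weights}
\end{equation}
\end{lemma}
\medskip
\begin{pf}
Let $d=c/\lambda$. By $(C_k)$ and continuity, there is $K$ with $1+F_d^{k+1}(v)\le K2^v$ for all $v\ge0$. Suppose $\phi(\lambda t)\ge1$ and put $v=\log\phi(\lambda t)$, so that $ct=F_d(v)$. Then
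\[
g_{k,c}(t)\le1+F_d^{k+1}(v)\le K\phi(\lambda t).
\]
The remaining $t$ are smaller than $1/\lambda$, so the first assertion follows. Since $v\le F_d(v/2)$, we also have
\begin{align}
g_{k-1,c}(t)&\le1+F_d^k(v)\nonumber\\
&\le1+F_d^{k+1}(v/2)\le K\sqrt{\phi(\lambda t)}. \label{eq:sqrt}
\end{align}

Fix $y$ and split the sum in \eqref{eq:weights} into two parts. If $\phi(\lambda\imath(xy))\le p(y)^{-2}$, then
\[
c\,\imath(xy)\le F_d(2\imath(y))\le F_d(d\,\imath(y)),
\]
and hence $g_{k-1,c}(\imath(xy))\le g_{k,d}(\imath(y))$. For every other $x$, \eqref{eq:sqrt} gives
\[
g_{k-1,c}(\imath(xy))\le K\,p(y)\,\phi(\lambda\imath(xy)),
\]
so these $x$ contribute at most $KM$ in total. Since $g_{k,d}\ge1$, we may take $L=1+KM$.
\end{pf}

In the converse, a typical sequence has to be selected before the channel, and therefore before the tolerance. The following observation makes this possible.

\medskip
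\begin{lemma}\label{lm:select}
Let $\mu$ be a probability measure on a countable set, let $G_\eta$, $\eta\in(0,1)$, be subsets that increase with $\eta$, and let $\mu(E)>1/2$. Then some element of $E$ belongs to every $G_\eta$ with $\mu(G_\eta)\ge1/2$.
\end{lemma}
\medskip
\begin{pf}
If there is no such $\eta$, any element of $E$ will do. Otherwise the intersection of these $G_\eta$ equals the intersection of a nonincreasing sequence of them. It has measure at least $1/2$, so it meets $E$.
\end{pf}

The last two lemmas use the notation of Theorem~\ref{th:source}. Let $\tau(\rho)=\Pr\{p(Y)<\rho\}$.

\medskip
\begin{lemma}\label{lm:tail}
Condition b) of Theorem~\ref{th:source} is equivalent to
\begin{equation}
\tau(\rho)=o(\rho^{1/r})\quad\mbox{as }\rho\to0. \label{eq:tail}
\end{equation}
\end{lemma}
\medskip
\begin{pf}
Both hold for finite support, so assume that the support is infinite. For $r=1$ both fail, because $\tau(2p_m)\ge p_m$. Let $r>1$. If $p_m\le\epsilon m^{-s}$ for all large $m$, then for small $\rho$,
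\[
\tau(\rho)\le\int_0^\infty\min\{\rho,\epsilon v^{-s}\}\,dv=r\epsilon^{1/s}\rho^{1/r}.
\]
So b) implies \eqref{eq:tail}. Conversely, assume \eqref{eq:tail}. The number of masses that are at least $\rho$ is bounded by
\[
\sum_{i\ge0}\frac{\tau(2^{i+1}\rho)}{2^i\rho}
=\frac{2^{1/r}}{\rho^{1/s}}\sum_{i\ge0}2^{-i/s}\,\frac{\tau(2^{i+1}\rho)}{(2^{i+1}\rho)^{1/r}}.
\]
This is $o(\rho^{-1/s})$ by dominated convergence. Taking $\rho=p_m$ gives $p_m=o(m^{-s})$.
\end{pf}

\begin{lemma}\label{lm:chi}
If \eqref{eq:tail} holds, then $\|q/p-1\|_s\to0$ in probability for i.i.d.\ samples from $P_Y$.
\end{lemma}
\medskip
\begin{pf}
For $r=1$ the support is finite and the claim is the law of large numbers. Let $r>1$. A binomial variable $N$ with mean $\nu$ satisfies
\begin{equation}
\bE|N-\nu|^s\le
\begin{cases}C\nu^{s/2},&\nu\ge1,\\ C\nu,&\nu<1,\end{cases} \label{eq:binom}
\end{equation}
with $C$ depending only on $s$. To see this, take an even integer $\sigma\ge s$ and expand the powers of the sum of indicators. This gives $\bE(N-\nu)^\sigma=O(\nu+\cdots+\nu^{\sigma/2})$ and $\bE N^\sigma=O(\nu+\cdots+\nu^\sigma)$. Now use Jensen's inequality for $\nu\ge1$, and $|N-\nu|^s\le N^\sigma+\nu$ for $\nu<1$.

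We split $\sum_yp(y)|q(y)/p(y)-1|^s$ into three parts. By \eqref{eq:binom}, the letters with $p(y)\ge1/n$ have expected contribution at most
\[
C\sum_yp(y)\min\{1,(np(y))^{-s/2}\}\to0.
\]
Put $\xi=p(Y)^{-1/r}$, so that $\xi^s=p(Y)^{1-s}$ and $\Pr\{\xi>v\}=\tau(v^{-r})=o(1/v)$. The letters with $n^{-r}\le p(y)<1/n$ have expected contribution at most
\[
Cn^{1-s}\,\bE\big[\xi^s\mathbf{1}\{\xi\le n\}\big]
\le Cn^{1-s}\!\int_0^n\! sv^{s-1}\Pr\{\xi>v\}\,dv,
\]
which tends to zero. Finally, the probability that some letter with $p(y)<n^{-r}$ occurs is at most $n\tau(n^{-r})\to0$. When none occurs, these letters contribute $\tau(n^{-r})\to0$.
\end{pf}

\subsection{Proofs of Theorems~\ref{th:depth} and~\ref{th:single}}\label{se:proof1}
\noindent{\itshape Direct part of Theorem~\ref{th:depth}:}
Assume $(C_k)$. Then $(C_l)$ holds for $1\le l\le k$. Each $S_l$ with $0\le l\le k$ is a typicality on $\calP_\phi$. Indeed, T1 follows from the monotonicity of the weights, and T3 from Lemma~\ref{lm:basic}b). The weights are integrable by Lemma~\ref{lm:weights}, so T2 follows from Lemma~\ref{lm:channel}.

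Fix $1\le l\le k$, $\gamma\in(0,1)$ and $P_{XY}$ with $\bE\,\phi(\lambda\imath(XY))<\infty$. Let $c=2/\gamma$ and $g=g_{l-1,c}$, and take $L$ from Lemma~\ref{lm:weights} with $l$ in place of $k$. Choose $\eta\le\min\{\lambda\gamma,\gamma^2/(6L)\}$, so that $2/\eta\ge c/\lambda$. For $\by\in S^n_{l,\eta}(P_Y)$, \eqref{eq:channel} and \eqref{eq:weights} give
\[
\bE\,V_g(Q_{XY},P_{XY})\le\delta_n+3L\eta\le\gamma^2
\]
as soon as $\delta_n\le\gamma^2/2$. By Markov's inequality, $(\bX,\by)\in S^n_{l-1,\gamma}(P_{XY})$ with probability at least $1-\gamma$. Thus $S_l\to S_{l-1}$. By Lemma~\ref{lm:basic}c), $S_1\to S_0$ implies $S_1\to U$.

\medskip
\noindent{\itshape Converse part of Theorem~\ref{th:depth}:}
We use a gliding hump argument, as in the uniform boundedness principle, once for each link of the chain. Suppose that $T_0\to\cdots\to T_k$ on $\calP_\phi$ and that $(C_k)$ fails for some $c\ge2$. For each $j\ge1$, choose $t_j\ge j+1$ with
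\begin{equation}
F_c^{k+1}(t_j)\ge4^j2^{t_j}. \label{eq:fail}
\end{equation}
For $0\le l\le k+1$, put
\[
u_{j,l}=F_c^l(t_j),\qquad b_{j,l}=\lceil u_{j,l}\rceil+j,\qquad n_j=2^{b_{j,0}}.
\]
Then $u_{j,l+1}\ge2u_{j,l}$ and $u_{j,l}+j\le b_{j,l}\le2u_{j,l}$. With $\lambda=1/(2c)$, we obtain for $0\le l\le k$
\begin{equation}
2^{-b_{j,l}}\phi(\lambda b_{j,l+1})\le2^{-u_{j,l}-j}\phi(u_{j,l+1}/c)=2^{-j}. \label{eq:budget}
\end{equation}

We construct random variables $W_0,\ldots,W_k$ with distributions $P_0,\ldots,P_k$ such that $\bE\,\phi(\lambda\imath(W_l))<\infty$. Along with $W_l$ we construct, for every $j$,
\begin{itemize}
\item a set $B_{j,l}$ of letters, each of $P_l$-mass $2^{-b_{j,l+1}}$, these sets being disjoint for different $j$;
\item a probability measure $\mu_{j,l}$ on sequences of length $n_j$, under which some letter of $B_{j,l}$ occurs with probability greater than $1/2$.
\end{itemize}

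For $l=0$, let $B_{j,0}$ consist of $2^{b_{j,1}-b_{j,0}}$ letters of the prescribed mass. Then $P_0(B_{j,0})=1/n_j\le2^{-2j-1}$. Give the remaining mass, which exceeds $1/2$, to one further letter. By \eqref{eq:budget}, $\bE\,\phi(\lambda\imath(W_0))\le\phi(1)+1$. Let $\mu_{j,0}=P_0^{n_j}$. Under this measure, $B_{j,0}$ is missed with probability at most $1/e$.

Suppose that stage $l<k$ is complete. Since $P_l\in\calP_\phi$, the sets $T^n_{l,\eta}(P_l)$ are now determined. By Lemma~\ref{lm:select}, for each $j$ there is a sequence $\bw_{j,l}$ that contains a letter $a_{j,l}\in B_{j,l}$ and satisfies, for all $\eta$,
\begin{equation}
\mu_{j,l}\big(T^{n_j}_{l,\eta}(P_l)\big)\ge\tfrac12
\ \Longrightarrow\ \bw_{j,l}\in T^{n_j}_{l,\eta}(P_l). \label{eq:select}
\end{equation}
The letters $a_{j,l}$, $j\ge1$, are distinct, so we may define a channel as follows. If $W_l=a_{j,l}$, then $X$ is uniform on $\{1,\ldots,2^{b_{j,l+2}-b_{j,l+1}}\}$. If $W_l$ is none of these letters, then $X=0$.

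Put $W_{l+1}=(X,W_l)$, and let $B_{j,l+1}$ be the set of pairs $(x,a_{j,l})$. Each such pair has mass $2^{-b_{j,l+2}}$, and together they have mass $2^{-b_{j,l+1}}$. All other letters keep their masses. By \eqref{eq:budget},
\[
\bE\,\phi(\lambda\imath(W_{l+1}))\le\bE\,\phi(\lambda\imath(W_l))+1.
\]
Let $\mu_{j,l+1}$ be the law of $(\bX,\bw_{j,l})$, where $\bX$ is the channel output for the input $\bw_{j,l}$. Under this measure, a letter of $B_{j,l+1}$ occurs with probability one. This completes the construction.

Now put $\eta_k=1/2$. For $l=k-1,\ldots,0$, apply $T_l\to T_{l+1}$ at $P_{l+1}$ with $\gamma=\eta_{l+1}$, and call the resulting tolerance $\eta_l$. By T1 we may assume $\eta_l\le1/2$. We claim that for all large $j$,
\begin{equation}
\mu_{j,l}\big(T^{n_j}_{l,\eta_l}(P_l)\big)\ge\tfrac12,\qquad 0\le l\le k. \label{eq:half}
\end{equation}
For $l=0$ this follows from T2. If it holds for some $l<k$, then $\bw_{j,l}\in T^{n_j}_{l,\eta_l}(P_l)$ by \eqref{eq:select}, and \eqref{eq:markov} gives the claim for $l+1$.

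Since $\bw_{j,k-1}$ contains $a_{j,k-1}$, no sequence has $\mu_{j,k}$-mass greater than $2^{-(b_{j,k+1}-b_{j,k})}$. So \eqref{eq:half} implies
\begin{align*}
\log\big|T^{n_j}_{k,1/2}(P_k)\big|&\ge b_{j,k+1}-b_{j,k}-1\\
&\ge\tfrac12u_{j,k+1}-2\ \ge\ 2^{j-2}n_j-2,
\end{align*}
where the last step uses \eqref{eq:fail} and $n_j\le2^{t_j+j+1}$. As $H(P_k)$ is finite, this contradicts T3 for large $j$.
\hspace*{\fill}$\blacksquare$

\medskip
\noindent{\itshape Proof of Theorem~\ref{th:single}:}
If $T\to T$, then chains of every length exist, and \eqref{eq:all} follows from Theorem~\ref{th:depth}.

Conversely, assume \eqref{eq:all}. If $2^m\ge c\ge2$, then $F_c\le2^{m-1}F_2\le F_2^m$. Hence $(C_k)$ holds for all $k$. By the direct part above, every $S_l$ is a typicality and $S_{l+1}\to S_l$. The sets $S^n_{l,\eta}$ shrink as $l$ grows, so $S_\infty$ is also a typicality. Given $P_{XY}$ and $\gamma$, let $l=\lceil1/\gamma\rceil$ and take $\eta$ from $S_{l+1}\to S_l$, decreased if necessary so that $\lceil1/\eta\rceil\ge l+1$. Then $S^n_{\infty,\eta}(P_Y)\subset S^n_{l+1,\eta}(P_Y)$ and $S^n_{l,\gamma}(P_{XY})=S^n_{\infty,\gamma}(P_{XY})$. Therefore $S_\infty\to S_\infty$.
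\hspace*{\fill}$\blacksquare$

\subsection{Proof of Theorem~\ref{th:source}}\label{se:proof2}
Assume b). Define $T$ by \eqref{eq:chi} at $P_Y$, and let it agree with $U$ at all other distributions. By Lemmas~\ref{lm:tail} and~\ref{lm:chi}, $T$ is a typicality. Let $P_{XY}\in\calP_r$ have marginal $P_Y$, and apply Lemma~\ref{lm:channel} with $g(t)=1+t$. By Jensen's inequality, $\|h\|_r<\infty$. For $\by\in T^n_\eta(P_Y)$, H\"older's inequality gives
\[
\bE\,V_g(Q_{XY},P_{XY})\le\delta_n+3\eta\|h\|_r.
\]
The right side is arbitrarily small for small $\eta$ and large $n$. Markov's inequality and Lemma~\ref{lm:basic}c) now give \eqref{eq:markov} with $T'=U$.

Conversely, suppose that a) holds and b) fails. By Lemma~\ref{lm:tail}, there is $\kappa>0$ such that $\tau(\rho)\ge\kappa\rho^{1/r}$ for arbitrarily small $\rho$. Fix $j\ge1$. For small $\rho$ of this kind, let $n=\lfloor4^{-j}\rho^{-1/r}\rfloor$, so that $n\tau(\rho)\ge\kappa4^{-j}/2$. An i.i.d.\ sequence of length $n$ then contains a letter of mass less than $\rho$ with probability at least $1-e^{-\kappa4^{-j}/2}$. This bound does not depend on $\rho$.

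By T2, we can therefore choose $n_j\ge j$ and a sequence $\by_j\in T^{n_j}_{1/(j+1)}(P_Y)$ containing a letter $a_j$ with
\[
p(a_j)\le(4^jn_j)^{-r}.
\]
Taking $\rho<p(a_{j-1})$ at step $j$ makes these letters distinct. Let $X$ be uniform on $2^{2^jn_j}$ values when $Y=a_j$, and constant when $Y$ is none of the $a_j$. Then
\[
\bE\big(-\log p(X|Y)\big)^r=\sum_jp(a_j)(2^jn_j)^r\le\sum_j2^{-jr}<\infty,
\]
so $P_{XY}\in\calP_r$ by Minkowski's inequality.

Apply a) at $P_{XY}$ with $\gamma=1/2$, and let $\eta$ be the resulting tolerance. By T1, $\by_j\in T^{n_j}_\eta(P_Y)$ for all large $j$. Given the input $\by_j$, each output sequence has probability at most $2^{-2^jn_j}$. Hence \eqref{eq:markov} forces
\[
\log\big|T'^{\,n_j}_{1/2}(P_{XY})\big|\ge2^jn_j-1
\]
for all large $j$, which contradicts T3.
\hspace*{\fill}$\blacksquare$

\section{Conclusion}
For nested typical sets that obey the AEP and are fixed before the channel, a Markov lemma on countable alphabets needs an assumption beyond finite entropy, however the sets are defined. When the assumption is a moment condition on the self-information, we have determined exactly which conditions allow $k$ successive applications of the lemma, and which allow a single notion of typicality to be used throughout. A stretched exponential moment is enough for the latter, with the explicit sets \eqref{eq:explicit}. The negative results concern the proof technique and do not refute any coding theorem. They show that heavier tails require a further restriction, such as \eqref{eq:Ho}, or a departure from Definition~\ref{df:typ}, as in \cite{Mitran} and \cite{Jeon}.

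\end{document}
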